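# HOW MUCH ERROR MAKES AN INEXACT PROJECTION METHOD CONVERGE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The inexact projection method for variational inequalities withstands summable errors when the operator is pseudomonotone$_*$. We ask whether the errors can be used to remove the star. For bounded, convex-valued operators with closed graph on a compact convex set in $\mathbb R^n$, they can: summable errors, chosen adaptively, give convergence under pseudomonotonicity alone. For deterministic choices on the unit ball, the total error needed in the worst case has order $\sqrt n$. For monotone operators, the sharp factor is $\sqrt{\lfloor n/2\rfloor}$ in the limit of small steps and small initial distance. On the unit ball of $\ell^2$, no deterministic choice gives convergence with summable errors for all Lipschitz monotone operators.

**KEYWORDS.** variational inequalities, projection methods, summable errors, restarts, lower bounds.

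## 1 Introduction

Given a compact convex set $C\subset\mathbb R^n$ and a point-to-set operator $T$, we study the problem

$$VIP(T,C):\quad\text{find } p\in C \text{ and } u\in T(p) \text{ with } \langle u,y-p\rangle\ge0\quad\forall\, y\in C. \tag{1}$$

Santos and Scheimberg, building on Anh et al (2007), solve (1) by a projection method, PMVI, in which both the direction and the projection may be inexact. Their iterates converge if $T$ is pseudomonotone$_*$, the directions are bounded and the errors are summable. Paramonotonicity plays the same role in Bello Cruz and Iusem (2010) and in the one-step method of Behling et al (2025). For merely monotone operators the exact method can fail. The usual remedies add an evaluation of $T$, as in Korpelevich (1976), or report averages in place of the iterates, as in Bruck (1977).

In PMVI, however, the user chooses the errors. Can they be chosen, from the values of $T$ seen so far, so that they remain summable and force convergence? If so, how large must their sum $E$ be? Under the standing assumptions of Section 2, and for deterministic choices, we prove the following.

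- For pseudomonotone $T$, suitable bounded directions give convergence with $E=O(\sqrt n)$, for a fixed diameter of $C$ and fixed step parameters (Theorem 2).
- For monotone $T$, it suffices to restart at an average whenever the iterates nearly close a loop (Theorem 1). The resulting factor $\sqrt{\lfloor n/2\rfloor}$ is optimal in every dimension $n\ge2$, in the asymptotic sense of Corollary 1.
- Convergence with summable errors cannot be guaranteed on the unit ball of $\ell^2$. For $n\ge4$, it cannot be guaranteed within summable tolerances fixed in advance. Both statements hold already for Lipschitz monotone operators (Theorem 3).

We know of no earlier study of this question. The closest idea is superiorization (Censor et al, 2010), where summable perturbations steer a method that already converges. Theorem 2 uses nested convex body chasing (Bansal et al, 2018; Bubeck et al, 2020) as a black box. Our lower bound combines a resisting oracle (Nemirovsky and Yudin, 1983) with the hypercube adversary of Friedman and Linial (1993). It does not follow from lower bounds for chasing, because here all motion along $-T$ is free. Indeed, the factor $\sqrt{\lfloor n/2\rfloor}$ lies below their bound $\sqrt n$.

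Section 2 makes the question precise. Section 3 gives two algorithms and their analysis, and Section 4 gives the lower bounds.

## 2 Preliminaries

We assume that $C$ has diameter $D>0$, and that on $C$ the operator $T$ is bounded, has a closed graph and has nonempty convex values. The solution set $S$ of (1) is then nonempty (Browder, 1968). We write $P_C$ for the projection, $N_C$ for the normal cone, and

$$d_0=\operatorname{dist}(x^0,S),\qquad m=\lfloor n/2\rfloor .$$

**Definition 1** *Let $x,y$ range over $C$, with $u\in T(x)$ and $v\in T(y)$. The operator $T$ is monotone if always $\langle v-u,y-x\rangle\ge0$. It is pseudomonotone if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$. It is pseudomonotone$_*$ if, in addition, $v\in T(x)$ and $u\in T(y)$ whenever both products vanish.*

Fix parameters $\beta_k>0$ and $\rho_k\ge\underline\rho>0$ with

$$\sum_k\frac{\beta_k}{\rho_k}=+\infty,\qquad \sigma_k^2:=\sum_{i\ge k}\beta_i^2<+\infty .$$

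An iteration of PMVI receives some $u^k\in T(x^k)$, selects $w^k$, sets $\alpha_k=\beta_k/\max\{\rho_k,\|w^k\|\}$ and selects $x^{k+1}\in C$. The selections must satisfy, for all $y\in C$,

$$\langle w^k+u^k,y-x^k\rangle\ge-\epsilon_k,\qquad \langle x^{k+1}-x^k-\alpha_kw^k,y-x^{k+1}\rangle\ge-\xi_k. \tag{2}$$

**Definition 2** *A rule determines $w^k$ and $x^{k+1}$ from $x^0,u^0,\dots,x^k,u^k$. It may depend on $C$ and on the parameters. With $\epsilon_k,\xi_k\ge0$ the least numbers satisfying (2), the total error of a run is*

$$E=\sum_k\delta_k,\qquad \delta_k=\alpha_k\epsilon_k+\xi_k .$$

*A step is plain if $w^k=-u^k$ and $x^{k+1}=P_C(x^k-\alpha_ku^k)$. In that case $\delta_k=0$.*

**Remark 1** If $\{w^k\}$ is bounded, then $\alpha_k$ lies between $\beta_k/\rho_k$ and a fixed positive multiple of it. Hence $\sum\alpha_k=+\infty$. Moreover, $E<+\infty$ is then equivalent to the conditions $\sum\xi_k<+\infty$ and $\sum\beta_k\epsilon_k/\rho_k<+\infty$ of Santos and Scheimberg.

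**Example 1** Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let $T=J$ on the unit disc. Plain steps never decrease $\|x^k\|$, although $S=\{0\}$. One inexact step onto the origin cures this. Such a step exists for every problem, but a rule has to act without knowing $S$.

We need one standard lemma and one result on online algorithms.

**Lemma 1** *If $a_k,b_k\ge0$, $a_{k+1}\le a_k+b_k$ and $\sum b_k<+\infty$, then $\{a_k\}$ converges.*

**Lemma 2 (nested chasing)** *There are a number $\lambda_n$ and a deterministic procedure with the following property. Given $y^{-1}\in\mathbb R^n$ and convex bodies $B_0\supset B_1\supset\cdots$, revealed one at a time, it selects $y^k\in B_k$ so that*

$$\sum_{i=0}^k\|y^i-y^{i-1}\|\le\lambda_n\operatorname{dist}(y^{-1},B_k)\quad\forall k .$$

This is due to Bansal et al (2018). Bubeck et al (2020) obtain $\lambda_n=O(\sqrt{n\log n})$, and the recent preprint arXiv:2612.21049 obtains $\lambda_n=O(\sqrt n)$. Only Theorem 2 depends on Lemma 2.

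The next estimate slightly sharpens the basic inequality of Santos and Scheimberg.

**Proposition 1** *For every rule and every $y\in C$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha_k\langle u^k,y-x^k\rangle+\beta_k^2+2\delta_k. \tag{3}$$

**Proof:**
Put $s=\|x^{k+1}-x^k\|$. Then

$$\|x^{k+1}-y\|^2=\|x^k-y\|^2-s^2+2\langle x^k-x^{k+1},y-x^{k+1}\rangle .$$

By (2) and $\alpha_k\|w^k\|\le\beta_k$, the last inner product is at most

$$\xi_k+\alpha_k\langle w^k,x^{k+1}-y\rangle\le\delta_k+\alpha_k\langle u^k,y-x^k\rangle+\beta_ks .$$

Finally, $2\beta_ks-s^2\le\beta_k^2$. □

## 3 Two rules with summable errors

### 3.1 Algorithms R and G

The first rule keeps the exact direction and occasionally uses an inexact projection. Fix $\tau\in(0,1]$ and put $\theta_j=\big(\tau^24^{-j}/(300n)\big)^2$ for $j\ge1$.

**Algorithm R (restart at loops)**

**step 0:** Take $x^0\in C$. Put $k=0$, $j=1$, $b_0=-1$ and $L_0=0$.

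**step 1:** Receive $u^k\in T(x^k)$ and put $w^k=-u^k$.

**step 2:** Look for the least index $a$ with $b_{j-1}<a<k$ and

$$\|x^k-x^a\|\le\theta_jD,\qquad\sigma_a\le\theta_jD,\qquad\sum_{i=a}^{k-1}\alpha_i\ge L_{j-1}. \tag{4}$$

**step 3:** If there is none, take a plain step. Otherwise restart: put $a_j=a$, $b_j=k$,

$$L_j=\sum_{i=a}^{k-1}\alpha_i,\qquad x^{k+1}=c^j:=\frac1{L_j}\sum_{i=a}^{k-1}\alpha_ix^i,$$

and increase $j$. In both cases increase $k$ and return to step 1.

Restarting at an average is a familiar device, see Applegate et al (2023). The purpose of test (4) is to make the lengths of the restarts summable.

The second rule projects exactly and uses the freedom in $w^k$. It stores all past cuts, as do Burachik and Díaz Millán (2020).

**Algorithm G (guided directions)**

**step 0:** Take $x^0\in C$ and start the procedure of Lemma 2 at $y^{-1}=x^0$.

**step 1:** Receive $u^k\in T(x^k)$ and form $K_k=\{y\in C:\langle u^i,y-x^i\rangle\le0\ \ \forall i\le k\}$. Let $B_k$ be the closed neighbourhood of $K_k$ of radius $\frac12\min_{i\le k}\beta_i$. Obtain $y^k\in B_k$ from the procedure, and put $q^k=P_C(y^k)$ and $s_k=\|q^k-x^k\|$.

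**step 2:** If $s_k\ge2\sigma_k$, put $w^k=-u^k+\underline\rho\,(q^k-x^k)/s_k$. Otherwise put $w^k=-u^k$.

**step 3:** Put $x^{k+1}=P_C(x^k+\alpha_kw^k)$, increase $k$ and return to step 1.

### 3.2 Convergence analysis for monotone operators

In this subsection $T$ is monotone. Then $A=T+N_C$ is monotone, has a closed graph, and satisfies $S=A^{-1}(0)$. For each $c\in\mathbb R^n$ and $\lambda>0$ there are $z\in C$ and $v\in A(z)$ with $z+\lambda v=c$. This follows by solving (1) for the operator $z\mapsto\lambda T(z)+z-c$.

By (3), every plain step satisfies

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\alpha_k\langle v,z-x^k\rangle+\beta_k^2\qquad\forall\,z\in C,\ v\in A(z). \tag{5}$$

For $\nu\ge0$, let $Z(\nu)$ be the set of $z\in C$ such that $A(z)$ contains a vector of norm at most $\nu$. We first compare a plain step with a proximal step. Comparisons of this kind are surveyed by Peypouquet and Sorin (2010).

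**Lemma 3** *Every plain step satisfies $\operatorname{dist}(x^{k+1},Z(\nu))^2\le\operatorname{dist}(x^k,Z(\nu))^2+\beta_k^2$.*

**Proof:**
Let $v\in A(z)$ with $\|v\|\le\nu$, and choose $v'\in A(z')$ with $z'+\alpha_kv'=z$. Monotonicity gives $\langle v-v',v'\rangle\ge0$. So $\|v'\|\le\nu$ and $z'\in Z(\nu)$. By (5),

$$\|x^{k+1}-z'\|^2\le\|x^k-z'-\alpha_kv'\|^2+\beta_k^2=\|x^k-z\|^2+\beta_k^2 .$$

Take the infimum over $z$. □

Algorithm R restarts infinitely often. Indeed, an unending string of plain steps would eventually pass test (4), because $C$ is compact, $\sigma_a\to0$ and $\sum\alpha_k=+\infty$. Define

$$\nu_j=\frac{2\sqrt{\theta_j}\,D}{L_j},\qquad Y_j=\{y\in C:\operatorname{dist}(y,Z(\nu_j))\le2\sqrt{\theta_j}\,D\},\qquad\eta_j=11\sqrt{\theta_j}\,D^2 .$$

Since $\{L_j\}$ is nondecreasing, $\nu_j$ decreases to zero. The next proposition says that every later iterate is almost equidistant from the points of the $j$-th loop.

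**Proposition 2** *For Algorithm R and each $j\ge1$:*

*(i.) $Y_j$ contains $S$ and every $x^k$ with $k>b_j$;*

*(ii.) $\big|\,\|x^i-y\|^2-\|x^{b_j}-y\|^2\big|\le\eta_j$ for all $y\in Y_j$ and $a_j\le i\le b_j$.*

**Proof:**
Write $a=a_j$ and $b=b_j$. The steps $a,\dots,b-1$ are plain, and (4) gives

$$\big|\,\|x^a-z\|^2-\|x^b-z\|^2\big|\le2\theta_jD^2\qquad\forall z\in C. \tag{6}$$

*(i.)* Clearly $S\subset Z(\nu_j)$. Choose $v\in A(z)$ with $z+L_jv=c^j$. Summing (5) from $a$ to $b-1$ and using (6), we obtain

$$2\|c^j-z\|^2=2L_j\langle v,c^j-z\rangle\le2\theta_jD^2+\sigma_a^2\le3\theta_jD^2 .$$

In particular $\|v\|\le\nu_j$. Lemma 3 now gives

$$\operatorname{dist}(x^k,Z(\nu_j))^2\le\tfrac32\theta_jD^2+\sigma_a^2\le4\theta_jD^2\qquad(b_j<k\le b_{j+1}).$$

Since $Y_{j+1}\subset Y_j$ for every $j$, the claim follows for all $k>b_j$.

*(ii.)* Let $z\in Z(\nu_j)$ and $a\le i\le i'\le b$. By (5),

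$$\|x^{i'}-z\|^2-\|x^i-z\|^2\le2L_j\nu_jD+\sigma_a^2\le5\sqrt{\theta_j}\,D^2 .$$

Apply this to the pairs $(a,i)$ and $(i,b)$, and use (6). It follows that $\phi(z)=\|x^i-z\|^2-\|x^b-z\|^2$ satisfies $|\phi|\le7\sqrt{\theta_j}\,D^2$ on $Z(\nu_j)$. The function $\phi$ is affine and $2D$-Lipschitz, so $|\phi|\le11\sqrt{\theta_j}\,D^2$ on $Y_j$. □

Let $g^j=x^{b_j}-c^j$ and $\tau_j=2^{-j}\tau D/3$. The choice of $\theta_j$ ensures that

$$(2n+1)\eta_j\le\tau_j^2,\qquad\beta_{b_j}\le\theta_jD\le\tau_j. \tag{7}$$

We now show that every long restart uses up two dimensions.

**Lemma 4** *For each $j$, at most $m$ indices $l\ge j$ satisfy $\|g^l\|>\tau_j$.*

**Proof:**
Let $y,y'\in Y_l$ and $a_l\le i\le b_l$. Subtracting two instances of Proposition 2(ii) gives $|\langle x^i-x^{b_l},y-y'\rangle|\le\eta_l$. Since $c^l$ is an average of these points $x^i$,

$$|\langle g^l,y-y'\rangle|\le\eta_l,\qquad|\langle x^i-c^l,y-y'\rangle|\le2\eta_l. \tag{8}$$

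The numbers $\langle x^i-c^l,g^l\rangle$ have weighted mean zero over $a_l\le i<b_l$, and the one with $i=b_l$ is nonnegative. Consecutive ones differ by at most $\beta_iD\le\eta_l$. Hence, for some $i$, the vector $\hat g^l=x^i-c^l$ satisfies $|\langle\hat g^l,g^l\rangle|\le\eta_l$. Proposition 2(ii) with $y=c^l$ also gives $\|\hat g^l\|^2\ge\|g^l\|^2-\eta_l$.

If $l'>l$, then $g^{l'}$ and $\hat g^{l'}$ are differences of points of $Y_l$, by Proposition 2(i). So, by (8), any two members of the family $(g^l,\hat g^l)_{l\ge j}$ have inner product at most $2\eta_j$ in absolute value.

Suppose that $m+1$ indices $l\ge j$ have $\|g^l\|>\tau_j$. By (7), the family then has $2m+2\ge n+1$ members of squared norm greater than $2n\eta_j$. The Gram matrix of $n+1$ of them is strictly diagonally dominant, hence invertible. This is impossible in $\mathbb R^n$. □

**Theorem 1** *Let $T$ be monotone. The sequence generated by Algorithm R converges to a solution, and*

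$$E=\sum_k\xi_k\le\hat D\Big(\sqrt{m\,(d_0^2+\sigma_0^2)}+\tau D\Big),\qquad\hat D:=\sup_k\max_{y\in C}\|y-x^k\|\le D .$$

*Moreover, $\|x^k-p\|^2\le\|x^0-p\|^2+\sigma_0^2$ for all $k$ and all $p\in S$.*

**Proof:**
Let $p\in S$. By (5), a plain step increases $\|x^k-p\|^2$ by at most $\beta_k^2$. A restart moves to an average of earlier iterates. Induction therefore gives $\|x^k-p\|^2\le\|x^0-p\|^2+\sum_{i<k}\beta_i^2$, which proves the last assertion.

At a restart, (8) with $y=c^j$ and $y'=p$ gives

$$\|c^j-p\|^2\le\|x^{b_j}-p\|^2-\|g^j\|^2+2\eta_j .$$

By Lemma 1, $\{\|x^k-p\|\}$ converges. Summing over all steps, we also obtain

$$\sum_j\|g^j\|^2\le d_0^2+\sigma_0^2+2\sum_j\eta_j. \tag{9}$$

A cluster point $\bar x$ of $\{x^k\}$ lies in every $Y_j$. Since $\nu_j\to0$, $\theta_j\to0$ and $A$ has a closed graph, $\bar x\in S$. Taking $p=\bar x$ shows that $x^k\to\bar x$.

By Lemma 4, at most $m+j-1$ of all the numbers $\|g^l\|$ exceed $\tau_j$. So the $(m+j)$-th largest is at most $\tau_j$. We bound the $m$ largest by the Cauchy–Schwarz inequality, and then use (9) and (7):

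$$\sum_l\|g^l\|\le\Big(m\sum_l\|g^l\|^2\Big)^{1/2}+\sum_j\tau_j\le\sqrt{m\,(d_0^2+\sigma_0^2)}+2\sum_j\tau_j .$$

Errors occur only at restarts, where $\xi_{b_j}\le\hat D(\|g^j\|+\beta_{b_j})$. The bound follows from (7) and $3\sum_j\tau_j=\tau D$. □

### 3.3 Convergence analysis for pseudomonotone operators

**Theorem 2** *Let $T$ be pseudomonotone. In Algorithm G the sequence $\{w^k\}$ is bounded, $\{x^k\}$ converges to a solution, and*

$$E=\sum_k\alpha_k\epsilon_k\le\sqrt2\,D\,(\lambda_nd_0+2\sigma_0).$$

**Proof:**
Pseudomonotonicity gives $S\subset K_k$. By Lemma 2 and nonexpansiveness of $P_C$, the path $x^0,q^0,q^1,\dots$ has length at most $\lambda_nd_0$. Let $\bar x$ be its limit.

Put $\pi_k=\|w^k+u^k\|\in\{0,\underline\rho\}$. Then $\{w^k\}$ is bounded, $\epsilon_k\le\pi_kD$ and $\alpha_k\|u^k\|\le2\beta_k$. Since $\operatorname{dist}(q^k,K_k)\le\beta_k/2$, we have $\alpha_k\langle u^k,q^k-x^k\rangle\le\beta_k^2$. Therefore

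$$\|x^{k+1}-q^k\|^2\le\|x^k+\alpha_kw^k-q^k\|^2\le s_k^2-2\alpha_k\pi_ks_k+3\beta_k^2 .$$

Let $V_k=(s_k^2+4\sigma_k^2)^{1/2}$. If $\pi_k\ne0$, then $s_k\ge V_k/\sqrt2$. So in all cases

$$V_{k+1}-\|q^{k+1}-q^k\|\le(V_k^2-2\alpha_k\pi_ks_k)^{1/2}\le V_k-\frac{\alpha_k\pi_k}{\sqrt2}.$$

Summing, and using $V_0\le\|q^0-x^0\|+2\sigma_0$, we get $\sum\alpha_k\pi_k\le\sqrt2(\lambda_nd_0+2\sigma_0)$. This bounds $E$.

By Lemma 1, $\{V_k\}$ converges. Since $\sum\alpha_k=+\infty$, infinitely many $k$ have $\pi_k=0$, that is, $s_k<2\sigma_k$. Hence $V_k\to0$ and $x^k\to\bar x$.

Fix $y\in C$. By (3), the partial sums of $\sum\alpha_k\langle u^k,y-x^k\rangle$ are bounded below, so $\limsup\langle u^k,y-x^k\rangle\ge0$. As $T$ is bounded with closed graph, $\max_{u\in T(\bar x)}\langle u,y-\bar x\rangle\ge0$. The minimax theorem on $T(\bar x)\times C$ provides one $u$ that works for all $y$. Thus $\bar x\in S$. □

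## 4 Worst-case examples

In this section $C$ is the closed unit ball of $\mathbb R^n$, $n\ge2$, or of $\ell^2$, and $x^0=0$. Definition 2 and Proposition 1 apply without change in $\ell^2$, where we put $m=+\infty$.

Let $\mathcal L$ be the class of single-valued, monotone, 3-Lipschitz operators on $C$. We call a rule *successful* if, for every $T\in\mathcal L$, its iterates converge weakly to a solution. We fix a successful rule, and we make it spend error on one rotation after another, in orthogonal planes.

### 4.1 Construction of the operator

Write $x=(\zeta_1,\zeta_2,\dots)$ with $m$ blocks $\zeta_j\in\mathbb R^2$. If $n$ is odd, the remaining component of $T$ is zero. Fix numbers $\ell_j>0$, $\eta\in(0,\ell_1)$ and $d<1$ with

$$\eta+\Big(\sum_j\ell_j^2\Big)^{1/2}\le d .$$

We run the rule, answering each iterate with the current version of

$$T(x)=\big(F(\zeta_1),G_2(x),G_3(x),\dots\big).$$

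Phase $j$ consists of the iterations $k_j\le k<k_{j+1}$, with $k_1=0$. The block $G_j$ is zero until phase $j$ begins. No modification of $T$ will change an answer already given.

**Phase 1.** Put $p_1=(\ell_1,0)$, $s_k=\|\zeta_1^k-p_1\|$ and $\kappa=\min\{1,\underline\rho/\sigma_0\}$, so that $\alpha_k\kappa\le1$. Iteration $k$ is answered using

$$F(\zeta)=J(\zeta-p_1)+h_k(\|\zeta-p_1\|)\frac{\zeta-p_1}{\|\zeta-p_1\|},\qquad F(p_1)=0. \tag{10}$$

Here $h_k$ is continuous and has finitely many affine pieces. It vanishes on $[0,R_k]$ and has slopes in $(0,\kappa]$ beyond $R_k$. During the phase, $0<R_k<\underline s_k:=\min_{i\le k}s_i$.

We start with $R_0=\ell_1-\eta$ and $h_0(s)=\kappa\max\{s-R_0,0\}$. When the rule produces $x^{k+1}$, we set

$$R_{k+1}=\begin{cases}\min\{R_k,\ s_{k+1}-2^{-k-1}\eta\}&\text{if }s_{k+1}>\eta,\\ 0&\text{if }s_{k+1}\le\eta .\end{cases}$$

We let $h_{k+1}$ vanish on $[0,R_{k+1}]$, agree with $h_k$ on $[\underline s_k,+\infty)$, and be affine in between. The new slope lies in $(0,\kappa]$ because $R_{k+1}\le R_k$. In the second case the phase ends, and $k_2=k+1$.

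The last term of (10) is the $\kappa$-Lipschitz gradient of a convex function. When the phase ends, all slopes of $h_{k_2}$ are at least some $2\mu\in(0,1]$. So $F$ is then strongly monotone with modulus $2\mu$. Its zero $p_1$ differs from the first block of every answered iterate. Let $U_1$ be the open disc with centre $p_1$ and radius $\eta$.

**Hiding the zero of $F$.** From now on we keep the zero $z$ of $F$ inside all the open discs $U_j$ defined so far, and different from the first block of every answered iterate.

Suppose that we must answer an iterate with $\zeta_1^k=z$. Choose a closed disc with centre $z$ and radius $r\le1$ that lies in those $U_j$ and contains no earlier $\zeta_1^i$. Before answering, add to $F$ the map

$$\zeta\mapsto2^{-k-1}\mu\max\{r-\|\zeta-z\|,0\}\,(1,0).$$

The Lipschitz constants of these additions sum to at most $\mu$. So $F$ remains strongly monotone with modulus $\mu$, and it has a unique zero. The new zero differs from $z$. It lies in the chosen disc, since $F$ is unchanged outside it.

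**Phase $j\ge2$.** Before answering $x^{k_j}$, let $z_j$ be the current zero of $F$. Choose $r_j\in(0,1]$ with $\|\zeta_1^i-z_j\|\ge3r_j$ for all $i<k_j$. Let $U_j$ be the open disc with centre $z_j$ and radius $r_j$. Choose the sign in $p_j=\pm(\ell_j,0)$ so that $\|\zeta_j^{k_j}-p_j\|\ge\ell_j$. Define

$$G_j(x)=\omega_j\big(\chi(t_j)J+\psi(t_j)I\big)(\zeta_j-p_j),\qquad\omega_j=\frac{2^{-j}\mu r_j^2}{64},$$

where

$$t_j=P_{[0,1]}\Big(3-\frac{\|\zeta_1-z_j\|}{r_j}\Big),\qquad\chi(t)=3t^2-2t^3,\qquad\psi(t)=t^2(1-t)^2 .$$

Thus $G_j$ vanishes at all earlier iterates, and it equals $\omega_jJ(\zeta_j-p_j)$ where $\|\zeta_1-z_j\|\le2r_j$.

We let $k_{j+1}$ be the first $k>k_j$ with $\|\zeta_j^k-p_j\|\le2^{-j}\eta$. If $m$ is finite, $T$ is left unchanged after phase $m$.

### 4.2 Lower bounds

**Lemma 5** *Every phase ends. The limit operator $T$ belongs to $\mathcal L$ and agrees with all answers. It has a zero $p$ with $\|p\|\le d$, and*

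$$\langle T(x),x-p\rangle\ge\omega_j\psi(t_j)\|\zeta_j-p_j\|\qquad\forall x\in C,\ j\ge2. \tag{11}$$

**Proof:**
If $T\in\mathcal L$ has a zero in the interior of $C$, then every solution is a zero. Indeed, $S$ is convex, interior solutions are zeros, and $T$ is continuous.

Suppose that phase 1 does not end. A subsequence of $\{h_k\}$ converges locally uniformly to a nondecreasing $\kappa$-Lipschitz function. Through (10), this function defines an operator in $\mathcal L$ that agrees with all answers. The rule is deterministic, so it repeats the same run on this operator. All solutions have $\zeta_1=p_1$, whereas $s_k>\eta$ for all $k$. This contradicts success.

Now consider the limit operator, whether or not the later phases end. The additions to $F$ converge uniformly. The limit $F$ is $\frac52$-Lipschitz and strongly monotone with modulus $\mu$. Its zero $\bar z$ is the limit of the successive zeros, so it lies in the closure of every $U_j$.

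On $[0,1]$ we have $|\chi'|+|\psi'|\le8\sqrt\psi\le2$, and on $C$ we have $\|\zeta_j-p_j\|\le2$. So $G_j$ has Lipschitz constant at most $\omega_j(2+4/r_j)\le2^{-j}\mu$. Hence $T$ is 3-Lipschitz.

Along a segment $x+s\Delta$ in $C$, for almost every $s$,

$$\frac{d}{ds}\langle G_j,\Delta_j\rangle\ge\omega_j\Big(\psi\|\Delta_j\|^2-\frac{16\sqrt\psi}{r_j}\|\Delta_j\|\|\Delta_1\|\Big)\ge-\frac{64\,\omega_j}{r_j^2}\|\Delta_1\|^2=-2^{-j}\mu\|\Delta_1\|^2 .$$

Integrate and sum over $j\ge2$. The total is absorbed by the strong monotonicity of $F$, so $T$ is monotone. Thus $T\in\mathcal L$, and it agrees with all answers by construction.

Put $p=(\bar z,p_2,p_3,\dots)$, with zero blocks for phases that never begin. Then $T(p)=0$ and $\|p\|\le d$. Every zero of $T$ has $\zeta_1=\bar z$. It therefore has $t_j=1$ and $\zeta_j=p_j$ for each phase $j\ge2$ that begins. By success $\zeta_j^k\to p_j$, so that phase ends.

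Finally, $\langle T(x),x-p\rangle\ge\mu\|\zeta_1-\bar z\|^2$. Where $\psi(t_j)\ne0$, we have $\|\zeta_1-\bar z\|\ge r_j$. Since $\mu r_j^2\ge2\omega_j$, this gives (11). □

For this operator, define

$$e^k=x^{k+1}-x^k+\alpha_ku^k,\qquad\Gamma_k=(1-d)\|e^k\|+\alpha_k\langle u^k,x^k-p\rangle .$$

Both terms of $\Gamma_k$ are nonnegative.

**Proposition 3** *For every $k$,*

$$2\Gamma_k\le\|x^k-p\|^2-\|x^{k+1}-p\|^2+\beta_k^2+2\delta_k. \tag{12}$$

*The sum of $\Gamma_k$ over phase 1 is at least $(1-d)(\ell_1-3\eta)$. Over phase $j\ge2$, it is at least $(1-d)\big(\|\zeta_j^{k_j}-p_j\|-2^{-j}\eta\big)$.*

**Proof:**
Inequality (12) is (3) at the point $y=p-(1-d)e^k/\|e^k\|\in C$, or at $y=p$ if $e^k=0$.

In phase 1, take the component of the identity $x^{k+1}=x^k-\alpha_ku^k+e^k$ in the direction of $\zeta_1^k-p_1$. Since $\alpha_kh_k(s_k)\le s_k-R_k$, we obtain

$$s_{k+1}\ge s_k-\alpha_kh_k(s_k)-\|e^k\|\ge R_k-\|e^k\| .$$

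So $R_k-R_{k+1}\le\|e^k\|+2^{-k-1}\eta$ before the last step of the phase, and $R_k\le\|e^k\|+\eta$ at the last step. Adding these inequalities gives $\sum\|e^k\|\ge R_0-2\eta=\ell_1-3\eta$.

In phase $j\ge2$, write $s_k=\|\zeta_j^k-p_j\|$. In the same way,

$$s_{k+1}\ge s_k-\alpha_k\omega_j\psi(t_j)s_k-\|e^k\| .$$

By (11), $(1-d)(s_k-s_{k+1})\le\Gamma_k$. Sum over the phase. □

**Theorem 3** *Every successful rule on the unit ball, started at the origin, has the following properties.*

*(i.) In $\mathbb R^n$ with $n\ge2$, for every $d\in(0,1)$,*

$$\sup\{E:\ T\in\mathcal L,\ d_0\le d\}\ \ge\ (1-d)\sqrt m\,d-\tfrac12(d^2+\sigma_0^2).$$

*(ii.) In $\ell^2$, there is $T\in\mathcal L$ with $E=+\infty$.*

*(iii.) In $\mathbb R^n$ with $n\ge4$, there is no summable sequence $\{\bar\delta_k\}$ such that $\delta_k\le\bar\delta_k$ for all $k$ and all $T\in\mathcal L$.*

**Proof:**
Proposition 3 gives

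$$E\ge(1-d)\Big(\sum_j\ell_j-4\eta\Big)-\tfrac12(d^2+\sigma_0^2).$$

*(i.)* Take $\ell_j=(d-\eta)/\sqrt m$ and let $\eta\to0$.

*(ii.)* Take $\ell_j=1/(4j)$, $\eta=1/100$ and $d=1/2$.

*(iii.)* Suppose that such a sequence exists. We use only two phases, with $\ell_1=\ell_2=1/8$, $\eta=1/100$ and $d=1/4$. After phase 1 we keep hiding the zero of $F$, but postpone phase 2 until an index $k_2$ with

$$\sum_{k\ge k_2}\big(\bar\delta_k+\tfrac12\beta_k^2\big)\le\eta,\qquad\|\zeta_1^{k_2}-p_1\|\le2\eta .$$

Such an index occurs. Otherwise phase 2 never begins, and success forces $\zeta_1^k\to\bar z$ with $\|\bar z-p_1\|\le\eta$, a contradiction.

So far $T$ involves only the first plane. We may therefore choose the second plane, orthogonal to the first, so that $x^{k_2}$ lies in their sum. Then $s=\|\zeta_2^{k_2}-p_2\|\in[\frac18,\frac98]$ and $\|x^{k_2}-p\|^2\le s^2+9\eta^2$. Applying Proposition 3 to phase 2 yields

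$$\tfrac34(s-\eta)\le\tfrac12(s^2+9\eta^2)+\eta .$$

Hence $\frac34s-\frac12s^2<\frac1{50}$. But this concave function is at least $\frac{11}{128}$ on $[\frac18,\frac98]$, a contradiction. □

**Corollary 1** *Let $C$ be the unit ball of $\mathbb R^n$, $n\ge2$, with $x^0=0$ and $0<d<1$. Consider the rules that converge to a solution for every monotone $T$ satisfying the standing assumptions. Let $\mathcal E$ be the infimum, over these rules, of the worst total error on such problems with $d_0\le d$. Then*

$$(1-d)\sqrt m\,d-\tfrac12(d^2+\sigma_0^2)\ \le\ \mathcal E\ \le\ (1+2d+\sigma_0)\sqrt{m\,(d^2+\sigma_0^2)} .$$

*In particular, $\mathcal E/d\to\sqrt{\lfloor n/2\rfloor}$ as $d\to0$ and $\sigma_0/d\to0$.*

**Proof:**
The lower bound is Theorem 3(i). For Algorithm R, the last assertion of Theorem 1 gives $\|x^k\|\le2d+\sigma_0$, so $\hat D\le1+2d+\sigma_0$. Let $\tau\to0$. □

## 5 Final remarks

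On compact sets in $\mathbb R^n$, the errors that PMVI tolerates are enough to replace the star condition, provided they are chosen adaptively. Compactness cannot simply be dropped. For $C=\mathbb R^2$, conditions (2) allow only plain steps, and these fail for $T=J$ from every $x^0\ne0$.

Our results concern the size of the errors and give no rate of convergence. In particular, Algorithm R may wait very long between restarts. We have not determined the sharp constant for pseudomonotone operators, nor decided whether Theorem 3(iii) holds for $n=2,3$. The lower bounds are proved for deterministic rules only.

## References

**Anh, P. N., Muu, L. D., Nguyen, V. H. and Strodiot, J. J.** (2007), Generalized projection method for non-Lipschitz multivalued monotone variational inequalities, Institute of Mathematics, Vietnam, preprint 2007/10/03.

**Applegate, D., Hinder, O., Lu, H. and Lubin, M.** (2023), Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Mathematical Programming*, 201, 133-184.

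**Bansal, N., Böhm, M., Eliáš, M., Koumoutsos, G. and Umboh, S. W.** (2018), Nested convex bodies are chaseable, *Proceedings of SODA*, 1253-1260.

**Behling, R., Bello-Cruz, Y., Iusem, A. N., Liu, D. and Santos, L.-R.** (2025), On circumcentered direct methods for monotone variational inequality problems, arXiv:2506.17814.

**Bello Cruz, J. Y. and Iusem, A. N.** (2010), Convergence of direct methods for paramonotone variational inequalities, *Computational Optimization and Applications*, 46, 247-263.

**Browder, F. E.** (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Mathematische Annalen*, 177, 283-301.

**Bruck, R. E.** (1977), On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *Journal of Mathematical Analysis and Applications*, 61, 159-164.

**Bubeck, S., Klartag, B., Lee, Y. T., Li, Y. and Sellke, M.** (2020), Chasing nested convex bodies nearly optimally, *Proceedings of SODA*; arXiv:1811.00999.

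**Burachik, R. S. and Díaz Millán, R.** (2020), A projection algorithm for non-monotone variational inequalities, *Set-Valued and Variational Analysis*, 28, 149-166.

**Censor, Y., Davidi, R. and Herman, G. T.** (2010), Perturbation resilience and superiorization of iterative algorithms, *Inverse Problems*, 26, 065008.

*Chasing nested convex bodies optimally* (2026), preprint, arXiv:2612.21049.

**Friedman, J. and Linial, N.** (1993), On convex body chasing, *Discrete and Computational Geometry*, 9, 293-321.

**Korpelevich, G. M.** (1976), The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody*, 12, 747-756.

**Nemirovsky, A. S. and Yudin, D. B.**, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

**Peypouquet, J. and Sorin, S.** (2010), Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *Journal of Convex Analysis*, 17, 1113-1163.

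**Santos, P. S. M. and Scheimberg, S.**, *An inexact projection method for solving variational inequalities*.
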